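\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{Asynchronous Byzantine Quantized Consensus in Expected Polynomial Rounds on All Directed 3-Reach Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agents that must decide irrevocably on a common integer in a directed network with unbounded delays and Byzantine faults. The adversary sees all states, orders all messages, and corrupts agents adaptively. Neither cryptography nor a shared coin is available. We prove that whenever this problem is solvable, it is solvable in an expected number of asynchronous rounds that is polynomial in the number $n$ of agents and linear in the bit length of their values. The solvable networks are those satisfying the 3-reach condition, which for at most $f$ faults is $(f+1)$-strict robustness with $n-1$ hops. The result also holds for general families of fault sets. Earlier polynomial bounds against this adversary need a reliable channel between every two agents, which 3-reach does not provide. Our agents know the graph and relay along all paths. Their communication and local computation are not polynomially bounded.
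\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{greement} in spite of compromised agents is a basic task in secure multi-agent systems. In control, it is mostly approached through mean subsequence reduced (MSR) algorithms and graph robustness \cite{leblanc}. Quantized states allow the agreement to be exact \cite{dibaji}, and multi-hop relays weaken the requirements on the graph \cite{su}.

Yuan and Ishii \cite{yuan} combined these ideas to address exact asynchronous consensus with Byzantine agents in directed networks without authentication. Their randomized algorithm converges almost surely on graphs that are $(f+1)$-strictly robust with $l$ hops. Their analysis assumes bounded delays and gives no bound on the convergence time, and the agents are never told that their values are final. This leaves the following question. In which directed networks can agents \emph{decide} under arbitrary delays, and can they do so quickly?

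Randomization is needed for this task \cite{flp}, and the question of speed is difficult even in complete networks. The protocols of Ben-Or \cite{benor} and Bracha \cite{bracha} take exponential expected time against an adaptive adversary with full information. King and Saia \cite{king} obtained polynomial time for a small constant fraction of faults. Huang, Pettie, and Zhu reached $f<n/4$ \cite{hpz1} and then the optimal $f<n/3$ \cite{hpz2}. These results carry over to undirected networks, where consensus requires connectivity $2f+1$ and reliable channels can therefore be emulated \cite{dolev,wang}.

Directed networks are different. Tseng and Vaidya \cite{tseng} found the tight condition for synchronous consensus and showed that it does not imply reliable channels. Sakavalas, Tseng, and Vaidya \cite{stv} expressed it as the \emph{3-reach} condition and proved it tight for asynchronous \emph{approximate} consensus. A recent study with signatures also treats only approximate consensus in the asynchronous case \cite{vaidya}. Approximate consensus can be combined with local coins in the manner of \cite{benor}, but this gives an exponential bound for exact decisions. We know of no earlier subexponential bound covering all 3-reach networks. Table~\ref{tab} compares these works.

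\begin{table}[t]
\caption{Asynchronous Byzantine consensus without authentication.}
\label{tab}
\centering
\begin{tabular}{c|c|c|c}
\hline
Work & Network & Outcome & Rounds to an exact decision\\
\hline
\cite{benor,bracha} & complete & decision & exponential\\
\cite{king,hpz1,hpz2} & complete & decision & polynomial\\
\cite{stv} & directed & approximate & --\\
\cite{yuan} & directed & convergence & --\\
This work & directed & decision & polynomial\\
\hline
\end{tabular}
\end{table}

Our contribution is a dichotomy. If 3-reach fails, no algorithm can decide, even when the faulty agents must broadcast. If it holds, binary consensus is reached against Byzantine agents in $O(n^{25})$ expected rounds, and the decisions are never wrong. Integer values cost an additional factor of their bit length. The bound does not depend on the number of possible fault sets, so it covers the $f$-total model, the $f$-local model, and general adversary structures \cite{hirt}. The agents must know the graph, and we place no limit on message size or local computation. The exponent is not optimized.

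As in \cite{king,hpz1,hpz2}, the agents add up local coins, and an adversary that keeps spoiling the sum leaves statistical traces. In a complete network, a trace incriminates one of two agents. In a directed network, relays can forge the coins of a \emph{normal} agent, differently on different paths. A trace then discredits only particular versions of the coin sequences, and there is no evident polynomial bound on the number of versions. Our main tool is a list decoding rule that keeps at most $2n^4$ versions over the whole execution, yet always keeps enough of them for the agents to proceed.

Section~II gives the model, and Section~III gives the graph conditions and the main theorem. Section~IV builds the relay primitives, and Section~V the list decoding rule. Section~VI presents and analyzes the algorithm. Section~VII contains examples, and Section~VIII concludes.

\section{Preliminaries and Problem Formulation}

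Let $\G=(\V,\mathcal{E})$ be a directed graph with $n\ge2$ nodes. A path has distinct nodes and may consist of a single node. It \emph{avoids} $X\subseteq\V$ if none of its nodes, including its ends, is in $X$. For $v\notin X$, let $R_v(X)$ be the set of nodes with a path to $v$ that avoids $X$.

\subsection{Attack Models}

\begin{definition}
\textit{(Fault family)} A fault family is a collection $\HH$ of subsets of $\V$ with $\emptyset\in\HH$ and $\V\notin\HH$. The $f$-total family, for $f<n$, consists of the sets of size at most $f$. The $f$-local family with $l$ hops consists of the sets $X\ne\V$ such that each node outside $X$ is reachable within $l$ hops from at most $f$ nodes of $X$.
\end{definition}

The nodes know $\G$ and $\HH$, and each can tell which in-neighbor sent a message. They can toss fair local coins.

The adversary has unlimited computing power and knows the entire past, but not future tosses. It may corrupt nodes at any time, as long as the corrupted set stays in $\HH$. We write $\A\in\HH$ for the set of nodes that are ever corrupted, and call the other nodes \emph{normal}. A corrupted node behaves arbitrarily in the \emph{Byzantine} model. In the \emph{malicious} model, it must send each of its messages to all its out-neighbors.

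\subsection{Asynchrony and Rounds}

The adversary delays each copy of each message by an arbitrary finite amount, and messages may overtake each other. To measure time, we cut an execution into finite segments called \emph{rounds} $0,1,2,\dots$. All normal nodes start in round $0$, and a message sent between normal nodes in round $t$ arrives by the end of round $t+1$. Local computation is instantaneous. Every execution can be cut in this way, and our bounds hold for every such division. The nodes do not know the rounds.

This is the latency measure of \cite{hpz2}. If all delays happen to be at most $\tau$, then a bound of $t$ rounds gives a time bound of $O(t\tau)$.

\subsection{Resilient Quantized Consensus with Decision}

\begin{definition}
Each node starts with an integer and may \emph{decide} an integer once. An algorithm achieves resilient quantized consensus with decision if, for all initial values and all adversaries, the following hold.
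\begin{enumerate}
\item Safety: Each decision of a normal node lies between the smallest and largest initial values of the normal nodes.
\item Agreement: No two normal nodes decide differently.
\item Termination: With probability 1, all normal nodes decide.
\end{enumerate}
\end{definition}

\section{Graph Conditions and Main Result}

\subsection{The 3-Reach Condition}

The following condition is that of \cite{stv}, stated for a general fault family.

\begin{definition}
The pair $(\G,\HH)$ satisfies \emph{3-reach} if
\begin{equation}\label{reach}
R_u(X\cup Y)\cap R_v(X\cup Z)\neq\emptyset
\end{equation}
for all $X,Y,Z\in\HH$, $u\notin X\cup Y$, and $v\notin X\cup Z$.
\end{definition}

For $X,Y\in\HH$, let $S(X,Y)$ be the set of nodes of $\G-(X\cup Y)$ that have a path to every node of that graph. Write $S(X)=S(X,X)$.

\begin{lemma}\label{source}
Under 3-reach, for all $X,Y,Z\in\HH$,
\begin{equation}\label{meet}
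S(X,Y)\cap S(X,Z)\ne\emptyset \quad\text{and}\quad S(X,Y)\subseteq S(X).
\end{equation}
\end{lemma}

\begin{proof}
We have $X\cup Y\ne\V$, since otherwise \eqref{reach} fails for the triple $(\emptyset,X,Y)$. Choose $u$ in a strongly connected component of $\G-(X\cup Y)$ with no incoming edge. This component equals $R_u(X\cup Y)$. By \eqref{reach} with $Z=Y$, it reaches every node of that graph, so it lies in $S(X,Y)$. Choose $v$ in the same way for $X\cup Z$. Then \eqref{reach} gives the first assertion.

In particular, $S(X,Y)$ meets $S(X)$. Every node of $S(X,Y)$ thus has a path avoiding $X$ to a node of $S(X)$, and so belongs to $S(X)$.
\end{proof}

\subsection{Relation to Strict Robustness}

Let $\HH$ be the $f$-total family or the $f$-local family with $l$ hops. Following \cite{yuan}, $\G$ is \emph{$(f+1)$-strictly robust with $l$ hops} if the following holds for every $X\in\HH$ and all nonempty disjoint $\V_0,\V_1\subseteq\V\setminus X$. For some $b\in\{0,1\}$ and $i\in\V_b$, there are $f+1$ paths to $i$ that have at most $l$ hops, start outside $\V_b$, avoid $X$, and pairwise share only $i$.

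\begin{lemma}\label{robust}
For both families, $(f+1)$-strict robustness with $l$ hops implies 3-reach. For the $f$-total family, 3-reach is equivalent to $(f+1)$-strict robustness with $n-1$ hops.
\end{lemma}

The $f$-total case is known \cite{su,stv,yuan}. Appendix~A gives a short proof of the whole lemma.

\subsection{Main Result}

\begin{theorem}\label{main}
Consider a directed network $\G$ and a fault family $\HH$ in the model of Section~II, with no limit on message size or local computation. Under either the malicious or the Byzantine model, resilient quantized consensus with decision is achievable if and only if 3-reach holds.

If 3-reach holds, there is an algorithm for the Byzantine model in which, for initial values in $[-W,W]$, all normal nodes decide within $O(n^{25}\log(W+2))$ rounds in expectation. The implied constant is absolute, and the nodes need not know $W$.
\end{theorem}

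The proof is completed in Section~\ref{secproof}. Until then we assume 3-reach and use the constants
\begin{equation}\label{const}
\begin{aligned}
&L=2n^4,\quad K=L^2+1,\quad E=L+2,\\
&m=16n^2,\quad M=2^{22}n^9,\quad N=mM,\\
&J=\lceil\log_2(6nmN)\rceil,\quad \delta=2^{-J}.
\end{aligned}
\end{equation}

\section{Relay Primitives}

This section adapts standard tools for complete networks. These are echo amplification \cite{bracha,mmr}, repeated halving of a pair of values \cite{aby,delphi}, and the write-back of \cite{abd}. The two tests on paths correspond to the message covers of \cite{su} and the full message sets of \cite{stv}. All rules in Sections~IV and~V run in the background, and a node acts on a rule as soon as it applies.

\subsection{Evidence, Quorums, and Claims}

A node $i$ \emph{announces} a statement $s$ by sending $(s,(i))$ to its out-neighbors and to itself. When its own copy arrives, it \emph{hears} $s$ on the path $(i)$. Suppose $v$ receives $(s,P)$ from an in-neighbor $j$, where $P$ is a path that ends at $j$ and avoids $v$. Then $v$ hears $s$ on the extended path $Pv$ and forwards $(s,Pv)$, once, to its out-neighbors. Other messages are discarded.

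On a path of normal nodes, $s$ is therefore heard only if the first node has announced it, and it is heard within $n$ rounds of that announcement.

\begin{definition}
Node $v$ has \emph{evidence} for $s$ if, for every $X\in\HH$ with $v\notin X$, it has heard $s$ on some path avoiding $X$. It has a \emph{quorum} for $s$ if, for some $X\in\HH$ with $v\notin X$, it has heard $s$ on every path to $v$ avoiding $X$.
\end{definition}

Statements of the types $\mathsf{val}$, $\mathsf{cert}$, $\mathsf{list}$, and $\mathsf{anchor}$, introduced below, are called \emph{claims}. A node announces a claim when a rule tells it to \emph{propose} the claim or when it has evidence for it. It \emph{accepts} a claim when it has a quorum for it.

\begin{lemma}\label{claims}
The following hold among normal nodes.
\begin{enumerate}
\item[Q1)] Given a quorum for $s$ and a quorum for $s'$, possibly at different nodes, some normal node announced both statements, each before the respective quorum formed.
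\item[Q2)] If all have announced $s$ by round $t$, then all have a quorum for $s$ by round $t+n$.
\item[Q3)] An accepted claim was proposed earlier by a normal node.
\item[Q4)] If one accepts a claim in round $t$, then all accept it by round $t+2n$.
\item[Q5)] If each has proposed $\phi$ or $\phi'$ by round $t$, then one of these claims is accepted by all by round $t+2n$. Here $\phi=\phi'$ is allowed.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose a normal node $v$ has a quorum for $s$ with the set $X$. Each node of $S(\A,X)$ has a path to $v$ avoiding $\A\cup X$, and so has announced $s$. Then Q1 follows from \eqref{meet}. For Q2, take $X=\A$.

For Q3, consider the first normal node to announce the claim. It had no evidence, because evidence includes a path avoiding $\A$. Hence it proposed the claim.

Now suppose that every set $S(\A,Y)$, $Y\in\HH$, contains a node that has announced $\phi$ by round $t$. Then all normal nodes have evidence by round $t+n$, and they accept $\phi$ by round $t+2n$. In Q4 this hypothesis holds, because $S(\A,X)$ meets every $S(\A,Y)$. In Q5 it holds for $\phi$ or for $\phi'$. Indeed, if it failed for $\phi$ at $Y$ and for $\phi'$ at $Z$, a node of $S(\A,Y)\cap S(\A,Z)$ would have proposed neither.
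\end{proof}

\subsection{Approximate Agreement}

Each instance of the procedure $\mathsf{Agree}$ has its own label, which we suppress. A node supplies an input $b\in\{0,1\}$ by proposing $\mathsf{val}(0,b)$. Whether or not it has done so, it obeys the following rules for $0\le j<J$.
\begin{itemize}
\item For the first claim $\mathsf{val}(j,y)$ that it accepts, and only for that one, it announces $\mathsf{pick}(j,y)$.
\item On a quorum for $\mathsf{pick}(j,y)$, it proposes $\mathsf{val}(j+1,y)$.
\item On accepting $\mathsf{val}(j,y)$ and $\mathsf{val}(j,y')$ with $y\ne y'$, it proposes $\mathsf{val}(j+1,(y+y')/2)$.
\end{itemize}
A \emph{result} is a number $y$ such that a normal node accepts $\mathsf{val}(J,y)$.

\begin{lemma}\label{agree}
At any time, the results lie in the convex hull of the inputs supplied so far by normal nodes, and any two differ by at most $\delta$. Once all normal nodes have supplied inputs, each obtains a result within $4nJ+2n$ rounds.
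\end{lemma}

\begin{proof}
Let $\mathcal{Y}_j$ be the set of $y$ such that a normal node has proposed $\mathsf{val}(j,y)$. We show by induction that $\mathcal{Y}_j$ has at most two elements, has diameter at most $2^{-j}$, and lies in the convex hull of $\mathcal{Y}_0$. By Q1, at most one statement $\mathsf{pick}(j,y)$ has a quorum at any normal node, and then $y\in\mathcal{Y}_j$ by Q3. The only other possible element of $\mathcal{Y}_{j+1}$ is the midpoint of $\mathcal{Y}_j$. This proves the induction step.

Suppose all normal nodes have proposed at stage $j$ by round $t$. By Q5, all have picked by round $t+2n$. If the picks coincide, Q2 applies. Otherwise, all accept both values by Q4. In either case all propose at stage $j+1$ by round $t+4n$. A final use of Q5 gives the bound.
\end{proof}

\subsection{Weighing}

The next procedure gives the nodes nearly equal snapshots of the accepted claims. Let $\Phi_1\subseteq\Phi_2\subseteq\cdots$ be fixed nonempty finite sets of claims. Whenever a node accepts a claim $\phi$, it announces $\mathsf{has}(\phi)$. A call of $\mathsf{Weigh}(r)$ starts the following background task.
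\begin{enumerate}
\item[(i)] For each $\phi\in\Phi_r$ accepted before the call, wait for a quorum for $\mathsf{has}(\phi)$.
\item[(ii)] Then announce $\mathsf{lacks}(r,\phi)$ for each $\phi\in\Phi_r$ that is not yet accepted.
\item[(iii)] Then, for each $\phi\in\Phi_r$ in parallel, wait until $\phi$ is accepted or $\mathsf{lacks}(r,\phi)$ has a quorum. Supply $1$ in the first case, and otherwise $0$, to the instance $(r,\phi)$ of $\mathsf{Agree}$.
\end{enumerate}
The call \emph{returns} at node $v$ once, for every $\phi\in\Phi_r$, the node has a result $y$ of instance $(r,\phi)$ such that $y=0$ or $v$ has accepted $\phi$. It records one such $y$ as the \emph{weight} $w_v^r(\phi)$. The task continues even after the call returns. A node calls $\mathsf{Weigh}(r+1)$ only after $\mathsf{Weigh}(r)$ has returned.

\begin{lemma}\label{weigh}
For normal nodes $u,v$ and $\phi\in\Phi_r$, the following hold.
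\begin{enumerate}
\item[W1)] $|w_u^r(\phi)-w_v^r(\phi)|\le\delta$. If $w_v^r(\phi)>0$, then $v$ has accepted $\phi$ when the call returns.
\item[W2)] There is a normal node such that every claim of $\Phi_r$ that it accepted before calling $\mathsf{Weigh}(r)$ gets weight $1$ at all normal nodes.
\item[W3)] If $w_u^r(\phi)=1$, then $w_v^{r'}(\phi)=1$ for all $r'>r$.
\item[W4)] Once all normal nodes have called $\mathsf{Weigh}(r)$, it returns at each of them within $O(nJ)$ rounds.
\end{enumerate}
\end{lemma}

\begin{proof}
W1 follows from Lemma~\ref{agree} and the return condition.

For W2, take the first normal node to finish (i), and let $\phi$ be a claim that it waited for. Suppose $\mathsf{lacks}(r,\phi)$ has a quorum at a normal node. By Q1, some normal node announced $\mathsf{has}(\phi)$ before any normal node reached (ii), and also announced $\mathsf{lacks}(r,\phi)$. This contradicts (ii). Hence all normal inputs to instance $(r,\phi)$ are $1$.

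In W3, all normal nodes give $\phi$ positive weight by W1. They have all accepted it before their later calls, so W2 applies.

For W4, all normal nodes finish (ii) within $3n$ rounds, by Q4 and Q2. For each $\phi$, either all of them announce $\mathsf{lacks}(r,\phi)$ or one has accepted $\phi$. So all inputs are supplied within $2n$ more rounds, and Lemma~\ref{agree} applies. A positive result means that a normal node has accepted $\phi$, and then Q4 gives the return condition.
\end{proof}

\section{List Decoding of Relayed Coin Sequences}

\subsection{Logs and Certificates}

A \emph{log} of node $i$ is a nonempty finite sequence of entries, labeled with its owner $i$. Entry $p$ of a log $\zeta$ consists of a coin $\zeta[p]\in\{-1,1\}$ and a possibly empty set of \emph{nominations}. These are triples $(a,T,h)$ with $1\le a\le K$, $T\in\HH$, and $1\le h\le p$. A log contains at most one nomination for each $a$. Nominations are used only in Section~VI.

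We write $\zeta|_p$ for the prefix of length $p$. Two logs of the same node are \emph{comparable} if one is a prefix of the other. A log counts as its own prefix and extension. Each normal node builds its \emph{true log} entry by entry, and announces $\mathsf{log}(\zeta)$ for the current log $\zeta$ after each entry. On each path, a receiver \emph{retains} a log that it hears if the log belongs to the first node of the path and is comparable with all logs already retained on that path.

A \emph{certificate} of \emph{height} $h$ is a pair $(T,\eta)$, where $T\in\HH$ and $\eta$ assigns to each $i\in S(T)$ a log $\eta_i$ of node $i$ of length $h$. It describes what these nodes wrote, on the hypothesis that $T$ is the fault set. There are two rules.
\begin{itemize}
\item A node $v\notin T$ announces $\mathsf{saw}(T,\eta)$ once, for each $i\in S(T)$, it has retained $\eta_i$ on every path from $i$ to $v$ avoiding $T$.
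\item A node with a quorum for $\mathsf{saw}(T,\eta)$ proposes $\mathsf{cert}(T,\eta)$.
\end{itemize}
Accepting a certificate means accepting this claim. A certificate is \emph{valid} if some normal node accepts it. A valid certificate may still contain forged logs of normal nodes.

\begin{lemma}\label{cert}
Let $(T,\eta)$ and $(T',\eta')$ be valid certificates.
\begin{enumerate}
\item[C1)] For $i\in S(T,T')$, the logs $\eta_i$ and $\eta'_i$ are comparable. In particular, $T$ and the height determine a valid certificate.
\item[C2)] For $i\in S(T,\A)$, the log $\eta_i$ is a prefix of the true log of $i$.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[C3)] Once all normal nodes have announced logs of length $h$, all of them accept within $4n$ rounds the \emph{true certificate} of height $h$, which consists of $\A$ and these logs for $i\in S(\A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
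By Q3 and Q1, some normal node $v\notin T\cup T'$ announced both $\mathsf{saw}$ statements. A node $i\in S(T,T')$ has a path to $v$ avoiding $T\cup T'$. Both logs were retained on it, which gives C1. A node $i\in S(T,\A)$ has a path of normal nodes to $v$ avoiding $T$, which gives C2. Every log of its first node heard on a path of normal nodes is retained, so C3 follows from Q2 and Q5.
\end{proof}

\subsection{The Listing Rule}

Node $v$ \emph{refutes} $Y\in\HH$ once it has accepted certificates $(T,\eta)$ and $(T',\eta')$ such that $\eta_i$ and $\eta_i'$ are incomparable for some $i\in S(T,Y)\cap S(T',Y)$. Let $\HH_v$ be the family of sets that $v$ has not yet refuted. It only shrinks, and it always contains $\A$ by C2.

For each accepted certificate $(T,\eta)$ and each $i\in S(T)$, node $v$ proposes $\mathsf{list}(\eta_i)$ as soon as
\begin{equation}\label{listrule}
\bigl|\{Y\in\HH_v:\ i\in S(T,Y)\}\bigr|\ \ge\ \frac{|\HH_v|}{2n}.
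\end{equation}
The left side counts the surviving hypotheses under which C2 would guarantee that $\eta_i$ is true.

A log $\zeta$ is \emph{listed} if a normal node ever proposes $\mathsf{list}(\zeta)$. A \emph{branch} is a maximal set of pairwise comparable listed logs of one node. A certificate $(T,\eta)$ is \emph{covered} at $v$ if, for every $Y\in\HH$, node $v$ has accepted $\mathsf{list}(\eta_i)$ for some $i\in S(T,Y)$.

The next lemma replaces reliable broadcast. Its counting argument is in the spirit of the halving method of online learning \cite{littlestone}.

\begin{lemma}\label{list}
In every execution, the following hold.
\begin{enumerate}
\item[L1)] There are at most $L=2n^4$ branches.
\item[L2)] A certificate accepted by a normal node in round $t$ is covered at all normal nodes by round $t+2n(n+2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(L1) Suppose a normal node $v$ proposes $q$ pairwise incomparable logs of node $i$. Let $\mathcal{W}_1,\dots,\mathcal{W}_q$ be the families on the left of \eqref{listrule} at these proposals, in order of time. They are nonempty. They are also pairwise disjoint, since a set in two of them would already be refuted at the later proposal.

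Put $\omega_j=\sum_{j'\ge j}|\mathcal{W}_{j'}|$. At the $j$th proposal, $\HH_v$ includes $\mathcal{W}_j,\dots,\mathcal{W}_q$, so $|\mathcal{W}_j|\ge\omega_j/(2n)$. Therefore
\[
1\le\omega_q\le\Bigl(1-\frac1{2n}\Bigr)^{q-1}2^n ,
\]
and $q\le1+2n^2\ln2\le2n^2$. Summing over $v$, any set of pairwise incomparable listed logs of $i$ has at most $2n^3$ members.

Two different branches of $i$ contain incomparable logs, and extensions of incomparable logs are incomparable. Thus from any finite number of branches we can choose one log each so that the chosen logs are pairwise incomparable. Hence $i$ has at most $2n^3$ branches.

(L2) Let $\HH(t')$ be the family of sets not refuted by the union of all certificates accepted by normal nodes up to round $t'$. At the end of round $t'\ge2n$, Q4 gives
\[
\A\in\HH(t')\subseteq\HH_v\subseteq\HH(t'-2n)
\]
for every normal $v$. Since $1\le|\HH(t')|\le2^n$, some $t'=t+2nj$ with $1\le j\le n+1$ satisfies $|\HH(t')|\ge|\HH(t'-2n)|/2$. By then all normal nodes have accepted the given certificate $(T,\eta)$.

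Fix $Y\in\HH$. By \eqref{meet}, $S(T,Y)$ meets $S(T,Z)$ for every $Z\in\HH(t')$. So some $i\in S(T,Y)$ lies in $S(T,Z)$ for at least $|\HH(t')|/n$ of these $Z$. This one index satisfies \eqref{listrule} at every normal node at the end of round $t'$. By Q5, all accept $\mathsf{list}(\eta_i)$ by round $t'+2n$.
\end{proof}

\section{Consensus in Asynchronous Networks}

\subsection{The Binary Algorithm}

Each node counts its own \emph{steps} $r=1,2,\dots$ and writes one log entry per step. \emph{Iteration} $k$ consists of steps $(k-1)m+1,\dots,km$. \emph{Epoch} $e$ consists of iterations $(e-1)M+1,\dots,eM$, followed by a tie-break, so its last step is $eN$.

In iteration $k$, the nodes agree approximately on an offset $z_v[k]$, add a sum of coins to it, and take the sign. The coins come from logs that extend a chosen certificate, called the \emph{anchor}. Algorithm~\ref{alg} gives the main loop, and we now define its parts. The set $\Phi_r$ consists of all claims $\mathsf{list}(\zeta)$ with $|\zeta|\le r$ and all claims $\mathsf{anchor}(a,T,\eta)$ with $1\le a\le K$ and height at most $r$.

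\begin{algorithm}[t]
\caption{Binary consensus at node $v$}\label{alg}
\KwIn{A bit $b$.}
\For{each epoch $e=1,2,\dots$}{
1) Select an anchor, or none, by rule R3.

\For{each iteration $k$ of epoch $e$}{
2) Supply $b$ to a new instance of $\mathsf{Agree}$ and wait for a result $y$. If $y\in\{0,1\}$, decide $y$ unless already decided. Set $z_v[k]=4nm(y-\frac12)$.

\For{each step $r$ of iteration $k$}{
3a) Toss a coin. Append it to the log with the nominations of rule R2, and announce the log.

3b) Wait until some certificate of height $r$ is accepted and covered.

3c) Call $\mathsf{Weigh}(r)$ and wait until it returns.
}
4) Set $b=1$ if $z_v[k]+\Sigma_v[k]\ge0$, and $b=0$ otherwise.
}
5) \emph{Tie-break:} Supply $b$ to a new instance of $\mathsf{Agree}$, wait for a result $y$, and decide as in 2). Toss $\sigma\in\{-1,1\}$. Set $b=1$ if $y-\frac12+\frac{\sigma}{4}\ge0$, and $b=0$ otherwise.
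}
\end{algorithm}

\textit{1) Coin sums:} A coin counts to the extent that the log before it arrived on time. Define
\[
c_v(\zeta,p)=w_v^{p-1}\bigl(\mathsf{list}(\zeta|_{p-1})\bigr)\,\zeta[p],\qquad 2\le p\le|\zeta|,
\]
and $c_v(\zeta,p)=0$ for other $p$. Let $g_v(\zeta,k)$ be the sum of $c_v(\zeta,p)$ over the steps $p$ of iteration $k$.

Suppose $v$ has the anchor $(T,\eta)$ in line 4. For each $i\in S(T)$, it takes a longest extension $\tilde\zeta_i$ of $\eta_i$, of length at most $km$, for which it has accepted $\mathsf{list}(\tilde\zeta_i)$. It sets $\Sigma_v[k]=\sum_i g_v(\tilde\zeta_i,k)$, omitting those $i$ with no such extension. Without an anchor, $\Sigma_v[k]=0$. In all cases $|\Sigma_v[k]|\le nm$.

\textit{2) Tests:} For a given epoch, with $k$ and $p$ ranging over its iterations and steps, define
\begin{align*}
\alpha_v(\zeta)&=\textstyle\sum_k z_v[k]\,g_v(\zeta,k),\\
\beta_v(\zeta)&=\textstyle\sum_k g_v(\zeta,k)^2-\sum_p c_v(\zeta,p)^2,\\
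\gamma_v(\zeta,\zeta')&=\textstyle\sum_k g_v(\zeta,k)\,g_v(\zeta',k).
\end{align*}
A certificate is \emph{clean for $v$ through epoch $e$} if these statistics have absolute value at most $2M$ in each of the epochs $1,\dots,e$. Here $\alpha_v$ and $\beta_v$ are applied to all prefixes of its logs, and $\gamma_v$ to all prefixes of its logs with two different owners.

The tests depend little on who evaluates them. The statistic $\alpha$ is a signed sum of at most $N$ products of an offset and a weight. Each of $\beta$ and $\gamma$ is a signed sum of at most $mN$ products of two weights. Between normal nodes, weights differ by at most $\delta$ and offsets by at most $4nm\delta$, while $|z_v[k]|\le2nm$. This gives the following property.
\begin{enumerate}
\item[(S)] Replacing the weights and offsets in a statistic by those of any other normal nodes changes it by at most $6nmN\delta\le1$.
\end{enumerate}

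\textit{3) Anchors:} A node goes through \emph{phases} $1,\dots,K$. Each lasts $E$ consecutive epochs, and there may be epochs between phases. Phase $0$ is regarded as finished at the start, with last epoch $0$.
\begin{enumerate}
\item[R1)] Suppose $v$ has finished phase $a-1<K$, with last epoch $e'$. From then on, it proposes $\mathsf{anchor}(a,T,\eta)$ for each accepted certificate $(T,\eta)$ that has height at least $e'N$ and is clean for $v$ through epoch $e'$.
\item[R2)] When $v$ writes entry $r$, it considers each $a$ for which its log has no nomination. If it has accepted a claim $\mathsf{anchor}(a,T,\eta)$ of height $h\le r$, it includes $(a,T,h)$ for one such claim.
\item[R3)] For $e\ge2$, the \emph{candidate} set $\mathcal{C}_v(a,e)$ consists of the certificates $(T,\eta)$, of any height $h$, such that $w_v^{(e-1)N}$ gives weight $1$ both to $\mathsf{anchor}(a,T,\eta)$ and to $\mathsf{list}(\zeta)$ for some log $\zeta$ containing $(a,T,h)$. Also $\mathcal{C}_v(a,1)=\emptyset$. After phase $a-1$, node $v$ begins phase $a$ in the first epoch $e$ with $\mathcal{C}_v(a,e)\ne\emptyset$. In each epoch $e$ of phase $a$, its anchor is the first member of $\mathcal{C}_v(a,e)$ in a fixed common order. Outside phases it has no anchor.
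\end{enumerate}
By W3, a candidate set stays nonempty once it is nonempty, so R3 is well defined.

\begin{theorem}\label{binary}
Under 3-reach and the Byzantine model of Section~II, Algorithm~\ref{alg} achieves resilient quantized consensus with decision for binary inputs. All normal nodes decide within $O(n^{25})$ rounds, both in expectation and with probability at least $1-2\cdot4^{-n}$.
\end{theorem}

We first establish properties of every execution, and then turn to probability.

\subsection{Properties of Every Execution}

\begin{lemma}\label{safe}
Safety and agreement always hold. If all normal nodes supply the same bit in line 2 or line 5, they have all decided by the end of that line.
\end{lemma}

\begin{proof}
The second assertion, and hence safety, follows from Lemma~\ref{agree}. Consider the first instance of the main loop in which some normal node obtains a result $b\in\{0,1\}$. All results of this instance are within $\delta<1/4$ of $b$. The offset then outweighs $\Sigma_v[k]$ in line 4, or $y-\frac12$ outweighs $\sigma/4$ in line 5. So all normal nodes supply $b$ to the next instance and, by induction, to every later one.
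\end{proof}

\begin{lemma}\label{speed}
If a normal node passes a wait of the main loop in round $t$, then all do so by round $t+2n$. Once all normal nodes have reached a wait, they pass it within $O(n^2)$ rounds. Thus they complete every epoch, and each epoch adds $O(n^{13})$ rounds.
\end{lemma}

\begin{proof}
All nodes meet the same sequence of waits. Each wait is a condition on the set of accepted claims that remains true when this set grows. Q4 gives the first assertion. The second follows from Lemma~\ref{agree} for lines 2 and 5, from C3 and L2 for line 3b, and from W4 for line 3c, since $J=O(\log n)$. An epoch has $O(N)=O(n^{11})$ waits.
\end{proof}

Since line 3b precedes line 3c, W2 has the following consequence.
\begin{enumerate}
\item[(H)] For every step $r$, there is a valid certificate $(T',\eta')$ of height $r$ with this property: for every $Y\in\HH$, some $i\in S(T',Y)$ has $w_v^r(\mathsf{list}(\eta'_i))=1$ at all normal $v$.
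\end{enumerate}

\begin{lemma}\label{common}
If all normal nodes finish phase $a$, then there is an epoch that belongs to phase $a$ at all of them and in which they use the same anchor.
\end{lemma}

\begin{proof}
By W3, for all normal $u$ and $v$,
\begin{equation}\label{sandwich}
\mathcal{C}_u(a,e-1)\subseteq\mathcal{C}_v(a,e).
\end{equation}
So the first epoch with a candidate for $a$ differs by at most one between normal nodes. Phase $a$ starts at the later of this epoch and the epoch following phase $a-1$. By induction on $a$, the starting epochs differ by at most one. Hence at least $E-1=L+1$ epochs belong to phase $a$ at all normal nodes.

Let $\mathcal{U}(e)$ be the union of $\mathcal{C}_v(a,e)$ over the normal nodes. A branch carries at most one nomination for $a$, and by C1 a nomination identifies at most one valid certificate. Thus $|\mathcal{U}(e)|\le L$ by Q3 and L1. These sets increase with $e$, so $\mathcal{U}(e-1)=\mathcal{U}(e)$ in one of the $L+1$ epochs. By \eqref{sandwich}, all normal nodes have the candidate set $\mathcal{U}(e)$ in that epoch.
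\end{proof}

The next lemma shows what the adversary must give up to survive such an epoch.

\begin{lemma}\label{trace}
Suppose all normal nodes use the anchor $(T,\eta)$ in epoch $e$, and no iteration of this epoch leaves them with equal bits. Then there are listed logs $\zeta$ and $\zeta'$, possibly equal, with the following properties.
\begin{enumerate}
\item[(a)] Each extends a log of the anchor and has length at most $eN$.
\item[(b)] No certificate that is clean for a normal node through epoch $e$ has both $\zeta$ and $\zeta'$ among the prefixes of its logs.
\end{enumerate}
\end{lemma}

\begin{proof}
If some $\eta_i$ has two incomparable listed extensions of length at most $eN$, take these. Otherwise, let $\zeta_i$ be the longest listed extension of $\eta_i$ of length at most $eN$. All other such extensions are its prefixes. Sums over $i$ below range over those $i\in S(T)$ for which $\zeta_i$ exists.

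By R3, the height $h$ of the anchor is at most $(e-1)N$. Fix a normal node $u$, and put $\Sigma[k]=\sum_i g_u(\zeta_i,k)$.

\emph{The sum must cancel the offset.} Consider a normal node $v$ and an iteration $k$ of the epoch. The log $\tilde\zeta_i$ used by $v$, if it exists, is a prefix of $\zeta_i$. Suppose $c_v(\zeta_i,p)\neq0$ for a step $p$ of this iteration. Then $v$ has accepted $\mathsf{list}(\zeta_i|_{p-1})$ by W1, and this log extends $\eta_i$ because $p-1\ge h$. Hence $\tilde\zeta_i$ exists and has length at least $p-1$.

It follows that $\Sigma_v[k]$ omits at most one nonzero term of each $g_v(\zeta_i,k)$. Passing from the weights and offset of $v$ to those of $u$, we obtain
\[
\bigl|z_v[k]+\Sigma_v[k]-z_u[k]-\Sigma[k]\bigr|\le n+5nm\delta\le2n .
\]
By assumption, $z_v[k]+\Sigma_v[k]$ is negative at one normal node and nonnegative at another. Thus $|z_u[k]+\Sigma[k]|\le2n$, and
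\[
\Sigma[k]^2+2z_u[k]\Sigma[k]\le4n^2 .
\]
Summing over the epoch and expanding gives
\begin{multline}\label{energy}
\sum_{i,p}c_u(\zeta_i,p)^2+\sum_i\bigl(2\alpha_u(\zeta_i)+\beta_u(\zeta_i)\bigr)\\
+\sum_{i\ne j}\gamma_u(\zeta_i,\zeta_j)\le4n^2M .
\end{multline}

\emph{Many coins have full weight.} Let $(e-1)N\le r<eN$, and apply (H) with $Y=T$. We get a listed log $\eta'_i$ of length $r\ge h$ and weight $1$, with $i\in S(T',T)$. By C1 it extends $\eta_i$, so it equals $\zeta_i|_r$. Then $c_u(\zeta_i,r+1)=\pm1$ unless $r=|\zeta_i|$. At most $n$ values of $r$ are such exceptions. The first sum in \eqref{energy} is therefore at least $N-n$.

\emph{Some test fails.} If all statistics in \eqref{energy} had absolute value at most $4M$, we would have
\[
N-n\le4n^2M+4M(n^2+2n)\le12n^2M=\tfrac34N,
\]
which is false. So one of them exceeds $4M$ in absolute value at $u$. By (S), it exceeds $2M$ at every normal node. Its one or two arguments are the required logs.
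\end{proof}

\begin{lemma}\label{finish}
If all normal nodes have finished phase $K$, then all have decided.
\end{lemma}

\begin{proof}
For each phase $a$, let $e_a$ be the epoch given by Lemma~\ref{common}. If an iteration of some $e_a$ leaves equal bits, then all normal nodes decide within that epoch, by Lemma~\ref{safe}.

Otherwise, Lemma~\ref{trace} gives logs $\zeta^a$ and $\zeta'^a$ for each $a$. Assign to $a$ an ordered pair of branches containing them. Since $K>L^2$, two phases $a<a'$ receive the same pair.

By Q3, the anchor of epoch $e_{a'}$ was proposed for phase $a'$ by a normal node that had finished phase $a$. By R1, it is clean for that node through epoch $e_a$, and its height is at least $e_aN\ge|\zeta^a|$. The log $\zeta^{a'}$ extends a log of this anchor and is comparable with $\zeta^a$. Hence $\zeta^a$ is a prefix of a log of this anchor. The same holds for $\zeta'^a$. This contradicts Lemma~\ref{trace}(b).
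\end{proof}

\subsection{Probabilistic Estimates}

It remains to show that phases start promptly, which requires clean certificates. The true certificates are clean with high probability.

\begin{lemma}\label{honest}
With probability at least $1-4^{-n}$, every true certificate is clean for every normal node through epoch $4^n$.
\end{lemma}

The tie-break guarantees termination even when this event fails.

\begin{lemma}\label{lucky}
There is a geometric random variable $e^*\ge1$ with success probability $2^{-n}$ such that all normal nodes have the same bit at the end of epoch $e^*$.
\end{lemma}

These two lemmas are proved in Appendices~B and~C.

\begin{proof}[Proof of Theorem~\ref{binary}]
Lemmas~\ref{safe}, \ref{speed}, and \ref{lucky} give safety, agreement, and termination. They also show that all normal nodes decide by epoch $e^*+1$, and hence within $O(e^*n^{13})$ rounds.

Let $\mathcal{B}$ be the event that the conclusion of Lemma~\ref{honest} fails or $e^*>4^n$. Then
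\[
\mathrm{Prob}\{\mathcal{B}\}\le4^{-n}+\exp(-2^n)\le2\cdot4^{-n}.
\]
Suppose $\mathcal{B}$ does not occur, and all normal nodes have finished phase $a-1<K$ by round $t$. We show that by round $t+O(n^{17})$ they have all decided or all finished phase $a$.

Let $\bar e$ be the largest of their last epochs of phase $a-1$. If $\bar e>4^n$, then $\bar e\ge e^*+1$, and all have decided by round $t+2n$.

Otherwise, consider the true certificate of height $h=\bar eN+1$. By Lemma~\ref{speed} and C3, all normal nodes accept it by round $t+O(n^2)$. It meets the conditions of R1 at each of them. So all accept its anchor claim for $a$ by a round $t_1=t+O(n^2)$.

Let $r$ be the first step that no normal node has begun by round $t_1$. Then $r>h$, and by R2 every true log has a nomination for $a$ within its first $r$ entries. By Lemma~\ref{speed} and Q4, all normal nodes have begun step $r$ and accepted all these nominated anchor claims by a round $t_2=t_1+O(n^2)$.

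Let $e$ be the first epoch that no normal node has begun by round $t_2$. By W2, the nominated anchor claims get weight $1$ in step $eN$. By (H) with $Y=\A$ and by C2, so does the list claim of some true log of length $eN\ge r$. Every normal node thus has a candidate in epoch $e+1$, and finishes phase $a$ by epoch $e+E$. By Lemma~\ref{speed}, this happens by round $t_2+O(En^{13})=t+O(n^{17})$.

Since $K=O(n^8)$, Lemma~\ref{finish} shows that outside $\mathcal{B}$ all normal nodes decide within $O(n^{25})$ rounds. Finally, $\mathbb{E}[(e^*)^2]\le2\cdot4^n$, so the Cauchy--Schwarz inequality gives $\mathbb{E}[e^*\mathbf{1}_{\mathcal{B}}]\le2$. The event $\mathcal{B}$ therefore adds only $O(n^{13})$ to the expectation.
\end{proof}

\subsection{Quantized Consensus and the Tight Condition}\label{secproof}

\begin{proof}[Proof of Theorem~\ref{main}]
(Necessity) It suffices to treat the malicious model, and we use the usual indistinguishability argument; compare \cite{stv,khan}. Suppose $\V_0=R_u(X\cup Y)$ and $\V_1=R_v(X\cup Z)$ are disjoint, and that a correct algorithm exists.

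If all inputs are $0$ and the nodes of $Y$ are faulty and silent, then $u$ decides $0$ almost surely. Fix a finite initial segment $\pi_0$ of such an execution that has positive probability and in which $u$ decides. Similarly, fix $\pi_1$, in which all inputs are $1$, the nodes of $Z$ are faulty and silent, and $v$ decides $1$.

Now let $X$ be the fault set, and give input $b$ to the nodes of $\V_b$. All in-neighbors of $\V_0$ lie in $\V_0\cup X\cup Y$, and all in-neighbors of $\V_1$ lie in $\V_1\cup X\cup Z$. The nodes of $X$ broadcast every message that they sent in $\pi_0$ or $\pi_1$. The adversary delivers to $\V_b$ exactly the messages received there in $\pi_b$, in the same order. It holds back all other copies until both segments are complete or some coin deviates from its segment. With positive probability no coin deviates. Then the normal nodes $u$ and $v$ decide $0$ and $1$, a contradiction.

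(Sufficiency) Each node keeps an integer $x_v$, initially its input. A \emph{comparison} with an integer $\theta$ runs a new copy of Algorithm~\ref{alg}, with input $1$ if $x_v\ge\theta$ and $0$ otherwise. On outcome $1$, the node replaces $x_v$ by $\max\{x_v,\theta\}$. On outcome $0$, it replaces $x_v$ by $\min\{x_v,\theta-1\}$.

The outcome is the input of some normal node, so the new normal values lie within the range of the old ones. They therefore stay safe and are consistent with all outcomes so far.

The nodes first compare with $0$. Depending on the outcome, they then compare with $1,2,4,\dots$ or with $-1,-2,-4,\dots$ until the values are confined to a finite interval. They bisect this interval down to one integer and decide it. This takes $O(\log(W+2))$ comparisons.

Messages for a comparison that a node has not yet started are stored, which amounts to a delay. Theorem~\ref{binary} thus applies to each comparison, with everything up to the moment when the last normal node starts it counted as round $0$. Summing the expectations completes the proof.
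\end{proof}

\begin{remark}
The nodes can also stop. On deciding $b$, a node proposes an additional claim $\mathsf{done}(b)$. On accepting this claim, it decides $b$ if necessary and drops all activity in that copy of the algorithm, except announcing and relaying the claim. The execution is unaffected until the first normal node accepts. The proof of Q4 uses only messages about this claim, so all accept within $2n$ further rounds.
\end{remark}

\begin{remark}
By Lemma~\ref{robust}, Theorem~\ref{main} applies to every strictly robust network considered in \cite{yuan}, and adds decisions, unbounded delays, and a time bound. The algorithm of \cite{yuan} is far lighter and needs only $l$-hop knowledge. Our necessity result concerns deciding algorithms under unbounded delays with reordering. It does not address convergence under bounded delays.
\end{remark}

\begin{remark}
From \cite{king,hpz1,hpz2} we take the use of coin sums in which only the last coin of each agent can be hidden, and the use of deviation and correlation tests. Forcing the adversary to land the sum in a short interval is central in \cite{hpz2}. Counting discredited pairs follows dispute control \cite{dispute}. The new elements are Lemma~\ref{list} and the anchors, which let these ideas work on branches without knowing which branches are true. For complete networks under the $f$-total model, \cite{hpz2} is better than our algorithm, with $\tilde O(n^{12})$ rounds and polynomial local computation.
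\end{remark}

\section{Examples}

\subsection{Two Cliques}

The following is a variant of a network in \cite{tseng}. Take two complete graphs on $3f+1$ nodes each, with $f\ge1$. Join them by a perfect matching of one-way edges, at most $2f$ in each direction. Any three sets of size at most $f$ miss both ends of some matching edge. The tail of this edge lies in both sets in \eqref{reach}, so 3-reach holds for the $f$-total family.

There are at most $2f$ disjoint paths from either clique to the other, so the link emulation of \cite{dolev} is unavailable in both directions. The number of possible fault sets is exponential in $n=6f+2$. Theorem~\ref{main} still gives polynomially many expected rounds.

\subsection{General Fault Families}

On a complete graph, 3-reach holds exactly when no three members of $\HH$ cover $\V$. A node outside $X\cup Y\cup Z$ lies in both sets in \eqref{reach}, and the converse follows from \eqref{meet}. Thus Theorem~\ref{main} applies to all $Q^{3}$ adversary structures of \cite{hirt}, including those in which a majority of the nodes can be corrupted. The round bound depends on $n$ and not on $|\HH|$.

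\section{Conclusion}

For agents that know the network, 3-reach is necessary for exact asynchronous decisions and sufficient for reaching them in polynomially many expected rounds. This holds against an adaptive adversary with full information and without reliable channels between all pairs of agents. We have bounded only the rounds. Whether communication and computation can also be made polynomial, for instance on graphs that are strictly robust with a constant number of hops, is left open.

\appendices

\section{Proof of Lemma~\ref{robust}}

Suppose \eqref{reach} fails, and put $\V_0=R_u(X\cup Y)$ and $\V_1=R_v(X\cup Z)$. A path that avoids $X$ and leads from outside $\V_0$ to $i\in\V_0$ contains a node of $Y$. Under either family, at most $f$ nodes of $Y$ are within $l$ hops of $i\notin Y$. So at most $f$ such paths of at most $l$ hops can pairwise share only $i$. The same holds for $\V_1$, and strict robustness fails.

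Conversely, suppose strict robustness with $n-1$ hops fails for $X,\V_0,\V_1$ under the $f$-total family. Take $u\in\V_0$. By Menger's theorem, some set $Y\not\ni u$ of at most $f$ nodes meets every path to $u$ that starts outside $\V_0$ and avoids $X$. Hence $R_u(X\cup Y)\subseteq\V_0$. In the same way, $R_v(X\cup Z)\subseteq\V_1$ for suitable $v$ and $Z$, and \eqref{reach} fails. \qed

\section{Proof of Lemma~\ref{honest}}

Fix an epoch $e$, one of the three statistics, the owner or owners of its arguments, and the prefix lengths. Only lengths from $(e-1)N$ to $eN$ need to be considered. Apply the statistic to the coins that these nodes toss while uncorrupted. For each coin, use the weight and offset computed by the node that tosses it. That node has fixed both before the toss.

Reveal these coins in the order in which they are tossed, counting coins not yet tossed as zero. Each toss changes the statistic by a fair sign times a coefficient determined by the past. The coefficient has absolute value at most $2nm$ for $\alpha$, at most $2m$ for $\beta$, and at most $m$ for $\gamma$. The statistic is thus the final value of a martingale that starts at zero and has at most $2N$ increments, each bounded by $2nm$. By the Azuma--Hoeffding inequality, its absolute value exceeds $M$ with probability at most
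\[
2\exp\Bigl(-\frac{M^2}{2\cdot2N\cdot(2nm)^2}\Bigr)=2\exp(-64n).
\]
There are at most $2n^2(N+1)^2\le2^{54}n^{24}$ choices per epoch. Over the first $4^n$ epochs, the total probability is at most
\[
4^n\,2^{55}n^{24}\exp(-64n)\le4^{-n}.
\]
Outside this event, (S) shows that every normal node finds the statistics of all prefixes of true logs to be at most $M+1\le2M$ in absolute value. \qed

\section{Proof of Lemma~\ref{lucky}}

Suppose an uncorrupted node $v$ with result $y_v$ is about to toss in the tie-break of epoch $e$. Define its \emph{preferred sign} as follows. If some currently uncorrupted node has already tossed in this tie-break, take the outcome of the earliest such node. Otherwise take $1$ if $y_v\ge\frac12$, and $-1$ if not.

The preferred sign depends only on the past. We may therefore generate the toss $\sigma_v$ as the preferred sign times $\chi_{e,v}$, where all $\chi_{e,v}$ are independent fair signs, drawn in advance and hidden until used. Let $e^*$ be the first $e$ with $\chi_{e,v}=1$ for every $v\in\V$. It is geometric with success probability $2^{-n}$.

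In epoch $e^*$, every toss equals its preferred sign. By induction, the currently uncorrupted nodes that have tossed always share one outcome. Their results are within $\delta$ of each other. This follows from Lemma~\ref{agree}, applied to a continuation of the execution with no further corruptions.

Each node either takes the sign of $y_v-\frac12$ or copies an earlier node whose result is within $\delta$ of its own. Hence $\sigma_v(y_v-\frac12)\ge-n\delta>-\frac14$. So $y_v-\frac12+\sigma_v/4$ has the sign of $\sigma_v$, which is the same at all normal nodes. \qed

\end{document}
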